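\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\allowdisplaybreaks
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\cs}{\mathfrak{c}}
\newcommand{\Cov}{\operatorname{Cov}}

\begin{document}

\title{\bf Identification of Serial Dependence from the Asymmetric Huber Spectrum}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines which features of a stationary time series are identified by its asymmetric Huber spectrum (AHS). When the bivariate densities are infinitely differentiable, the AHS determines the symmetrized distribution of every pair $(y_t,y_{t+\tau})$, up to location. It then determines the spectrum associated with any other loss function, which the quantile, expectile, and Huber spectra cannot do even jointly. Without smoothness, identification has a sharp boundary that is the same for every regular marginal distribution: the real part of the copula spectrum at two distinct quantile levels is identified if and only if both levels satisfy $u(1-u)\ge 1/12$. For $C^s$ densities, the sharp constant is $1/(4+2^{s+4})$. In particular, there are dependent series with normal marginals whose AHS equals that of independent noise at every frequency and every parameter value. We also derive an explicit inversion formula and the exact H\"older exponent of its stability. Two applications concern the flat-spectrum hypothesis and time series clustering.
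\end{abstract}

\section{Introduction}

The ordinary periodogram (PG) estimates the power spectrum, which determines the autocovariances of a series and nothing else. It therefore misses features such as volatility clustering and differences between the dynamics of the two tails. To capture such features, periodograms have been built from trigonometric regression with other loss functions. Each has its own spectrum, and the information in that spectrum limits what can be learned by smoothing the periodogram, however long the series.

Li (2008, 2012) began this development with the Laplace and quantile periodograms; see also Hagemann (2011). The quantile spectrum is a multiple of the spectrum of a level-crossing process. Taken over all levels, it gives the diagonal of each lag copula. The Huber periodogram (Wen et al., 2021) and the expectile periodogram (Chen, 2024) form two further one-parameter families. Chen and Song (2025) unified these constructions in the asymmetric Huber periodogram (AHP), which has an asymmetry parameter $\alpha$ and a threshold $\psi$. They showed that its limiting mean is a new spectrum, the AHS, and gave numerical evidence that it describes a series more fully than its predecessors. They did not determine how much the AHS describes.

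Complete descriptions of pairwise dependence are known from cross-spectra. Examples are the generalized spectrum of Hong (1999) and the copula spectrum of Dette et al.\ (2015), which was studied further by Kley et al.\ (2016) and Goto et al.\ (2022). Related covariances at pairs of levels appear in Fissler and Pohle (2023). In these constructions the two observations are transformed by two separately chosen functions, and identification is immediate from the definition. The AHS applies the same function to both observations, and the center of that function is tied to $(\alpha,\psi)$ by a normal equation. To our knowledge, nothing has been known about its identifying power beyond what follows from its limiting cases.

In this paper, we solve the identification problem for the AHS. For smooth models, the second parameter is enough to recover the whole real part of the copula spectrum, so no further generalization of the loss can yield a more informative spectrum. For general models, we find the exact set of quantile levels at which recovery is possible. It consists of the diagonal and the square between the $9.18\%$ and $90.82\%$ levels. The proofs rest on an identity that links an interval to its two halves. We show that this identity can be inverted in the center of the distribution, and we construct exact oscillating solutions that prevent inversion in the tails.

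Section 2 defines the spectra and derives the identity. Section 3 gives the identified region, the inversion formula, and a comparison with earlier spectra. Section 4 contains the two applications, and Section 5 discusses the scope of the results. The proofs are collected in the Appendix.

\section{Asymmetric Huber Spectrum}

\subsection{Copula Cospectrum}

Let $\{y_t\}$ be strictly stationary with marginal distribution function $F$, and let $\mathcal S=\{x:0<F(x)<1\}$. All processes are assumed to satisfy the following conditions.
\begin{itemize}
\item[C1.] $F$ has a density $f$ that is continuous and positive on $\mathcal S$.
\item[C2.] The strong mixing coefficients of $\{y_t\}$ are summable.
\end{itemize}
No moments are required. Let $P_\tau$ be the \emph{symmetrized pair distribution}, that is, the average of the distributions of $(y_0,y_\tau)$ and $(y_\tau,y_0)$. Put $\xi_u=F^{-1}(u)$ and
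\[
H_\tau(a,b):=P_\tau\{(-\infty,a]\times(-\infty,b]\}-F(a)F(b).
\]
The function $H_\tau=H_{-\tau}$ is symmetric and satisfies
\begin{equation}\label{lip}
|H_\tau(a,b)-H_\tau(a,b')|\le |F(b)-F(b')|.
\end{equation}
The \emph{copula cospectrum} is
\[
\cs(\omega,u,v):=\sum_{\tau=-\infty}^{\infty}H_\tau(\xi_u,\xi_v)\cos(\omega\tau),\qquad u,v\in(0,1).
\]
This is $2\pi$ times the real part of the copula spectral density kernel of Dette et al.\ (2015). Knowing $F$ and $\cs$ is equivalent to knowing every $P_\tau$.

\subsection{Definition of the Spectrum}

For $\alpha\in(0,1)$ and $\psi>0$, the asymmetric Huber loss $\rho_{\alpha,\psi}$ vanishes at zero and has derivative
\[
\dot\rho_{\alpha,\psi}(z)=|\alpha-\mathbf 1(z<0)|\,\max\{-\psi,\min(z,\psi)\}.
\]
Let $\mu=\mu(\alpha,\psi)$ solve $\mathrm E\{\dot\rho_{\alpha,\psi}(y_t-\mu)\}=0$. This is an M-quantile in the sense of Breckling and Chambers (1988). Let $\gamma(\tau,\alpha,\psi)$ be the autocovariance function of $\{\dot\rho_{\alpha,\psi}(y_t-\mu)\}$, and put
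\[
\eta^{-1}(\alpha,\psi):=\alpha\{F(\mu+\psi)-F(\mu)\}+(1-\alpha)\{F(\mu)-F(\mu-\psi)\}.
\]
The AHS of Chen and Song (2025) is
\begin{equation}\label{ahs}
g(\omega,\alpha,\psi):=\eta^2(\alpha,\psi)\sum_{\tau=-\infty}^{\infty}\gamma(\tau,\alpha,\psi)\cos(\omega\tau),\qquad \omega\in[0,\pi].
\end{equation}
The Huber, quantile, and expectile spectra correspond to $\alpha=1/2$, $\psi\downarrow0$, and $\psi\to\infty$, respectively.

The AHS depends on the process only through the $P_\tau$, and it is unchanged when a constant is added to the series. Thus, the most it can determine is the collection $\{P_\tau\}$ up to location.

\subsection{A Two-Scale Identity}

The normal equation states that $m=\mu(\alpha,\psi)$ satisfies
\begin{equation}\label{r}
\frac{\alpha}{1-\alpha}=r(m,\psi):=\frac{\int_{m-\psi}^{m}F(x)\,dx}{\int_m^{m+\psi}\{1-F(x)\}\,dx}.
\end{equation}
For fixed $\psi$, the function $r$ increases strictly and continuously from $0$ to $\infty$ on $\mathcal S$. We may therefore use $(m,\psi)\in\mathcal S\times(0,\infty)$ as parameters, with $\alpha$ given by \eqref{r}; compare Jones (1994). Monotonicity of $F$ gives
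\begin{equation}\label{sand}
F(m-\psi)\le\alpha\le F(m+\psi).
\end{equation}

The function $x\mapsto\dot\rho_{\alpha,\psi}(x-m)$ has derivative $w=(1-\alpha)\mathbf 1_{(m-\psi,m)}+\alpha\mathbf 1_{(m,m+\psi)}$, whose integral is $\psi$. Hoeffding's covariance identity (Lehmann, 1966) and the continuity of $H_\tau$ yield
\begin{equation}\label{hoef}
\gamma(\tau,\alpha,\psi)=\iint w(x)w(x')H_\tau(x,x')\,dx\,dx',\qquad
H_\tau(m,m)=\lim_{\psi\downarrow0}\frac{\gamma(\tau,\alpha,\psi)}{\psi^2},
\end{equation}
where $m$ is fixed in the limit. Define
\begin{equation}\label{Q}
Q_\tau(a,b):=\int_a^b\!\!\int_a^b H_\tau(x,x')\,dx\,dx',\qquad\text{so that}\qquad H_\tau=-\tfrac12\,\partial_a\partial_bQ_\tau .
\end{equation}
We identify $(m,\psi)$ with the interval $I=(m-\psi,m+\psi)$, whose halves are $I_-=(m-\psi,m)$ and $I_+=(m,m+\psi)$. For a function $Q$ of the two endpoints, write $Q[m,\psi]=Q(I)$ and
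\begin{equation}\label{T}
\T Q(m,\psi)=\T Q(I):=Q(I)+\{r(I)^{-1}-1\}\,Q(I_-)+\{r(I)-1\}\,Q(I_+).
\end{equation}
The double integral in \eqref{hoef} equals
\[
(1-\alpha)^2Q_\tau(I_-)+\alpha^2Q_\tau(I_+)+\alpha(1-\alpha)\{Q_\tau(I)-Q_\tau(I_-)-Q_\tau(I_+)\}.
\]
Consequently,
\begin{equation}\label{key}
G_\tau(m,\psi):=\frac{\gamma(\tau,\alpha,\psi)}{\alpha(1-\alpha)}=\T Q_\tau(m,\psi).
\end{equation}

Identification thus depends on the solutions of $\T Q=0$. The relevant quantity is
\begin{equation}\label{kappa}
\kappa(u):=\frac{u}{1-u}+\frac{1-u}{u}-2=\frac1{u(1-u)}-4 .
\end{equation}
As motivation only, freeze $r$ at $u/(1-u)$. Then $(b-a)^z$ solves $\T Q=0$ when $2^z=-\kappa(u)$. Its real part oscillates in $\log(b-a)$ and has size $(b-a)^{\log_2\kappa(u)}$. A difference of two pair distributions that agree on the diagonal has $Q=O\{(b-a)^3\}$, which suggests a transition at $\kappa(u)=8$. A similar link between coefficients and regularity is familiar for two-scale equations with constant coefficients (Daubechies and Lagarias, 1991).

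\section{Identification Analysis}

\subsection{The Identified Region}

Quantities belonging to a second process $\{\tilde y_t\}$ carry a tilde. The \emph{pair densities} of a process are the densities of $(y_0,y_\tau)$ on $\mathcal S^2$ for $\tau\ge1$, when these exist. No uniformity in $\tau$ is assumed. Define the intervals
\[
J_p:=\{u:\kappa(u)\le2^p\}=\Bigl\{u:\ u(1-u)\ge\frac1{4+2^p}\Bigr\}.
\]

\begin{theorem}\label{t1}
Let $\{y_t\}$ and $\{\tilde y_t\}$ satisfy (C1)--(C2), and suppose that $g=\tilde g$ for all $(\omega,\alpha,\psi)$. Then $\tilde F$ is a translate of $F$. Moreover, $\cs(\cdot,u,v)=\tilde\cs(\cdot,u,v)$ in each of the following cases:
\begin{itemize}
\item[(a)] $u=v$, or $u,v\in J_3$;
\item[(b)] $u,v\in J_4$, and at least one of the processes has locally bounded pair densities;
\item[(c)] $u,v\in J_{s+4}$, and both processes have $C^s$ pair densities, where $s\ge0$ is an integer;
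\item[(d)] $u,v\in(0,1)$, and both processes have $C^\infty$ pair densities.
\end{itemize}
\end{theorem}
\noindent{\it Proof.} See Appendix A.2.

\medskip
By part (d), two processes with $C^\infty$ pair densities have the same AHS if and only if, after a shift, $P_\tau=\tilde P_\tau$ for every $\tau$. In this class, the AHS determines the autocovariances of every square-integrable transformation $\varphi(y_t-\xi_{1/2})$. The spectrum associated with any other loss is the spectrum of such a transformation, multiplied by a functional of $F$. It is therefore determined by the AHS. Among reversible Markov chains in this class, the AHS determines the law of the entire process up to location.

To show that the regions in Theorem \ref{t1} cannot be enlarged, we use a regularity condition on the marginal distribution. Put $V(x)=F(x)\{1-F(x)\}$.
\begin{itemize}
\item[C3.] The density $f$ is positive on $\R$ and has bounded derivatives of every order. There is a positive integer $N_0$ such that $\inf_{|x-x'|\le L}f(x')/V(x)^{N_0}>0$ for every $L<\infty$.
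\end{itemize}
The normal, logistic, Student, and Cauchy distributions satisfy (C3).

\begin{theorem}\label{t2}
Let $F$ satisfy (C3), and let $u\ne v$.
\begin{itemize}
\item[(a)] If $(u,v)\notin J_3^2$, there are two stationary $1$-dependent processes with marginal distribution $F$ and symmetric pair densities such that
\begin{equation}\label{fail}
g=\tilde g\ \text{ for all }(\omega,\alpha,\psi),\qquad \cs(\omega,u,v)\ne\tilde\cs(\omega,u,v)\ \text{ for all }\omega\ne\pi/2 .
\end{equation}
\item[(b)] If $(u,v)\notin J_{s+4}^2$ for an integer $s\ge0$, the processes can be chosen so that, in addition, $\{\tilde y_t\}$ is i.i.d.\ and $\{y_t\}$ has $C^s$ pair densities.
\end{itemize}
\end{theorem}
\noindent{\it Proof.} See Appendix A.3.

\medskip
Table \ref{tab} lists the resulting regions. Each is exact, including its endpoints, for every marginal distribution that satisfies (C3). No finite degree of smoothness gives complete identification.

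\begin{table}[ht]
\centering
\caption{Levels at which the AHS identifies $\cs(\cdot,u,v)$ for $u\ne v$. Both levels must satisfy the condition. Endpoints are rounded.}
\label{tab}
\begin{tabular}{lcc}
\toprule
Assumption on pair densities & Condition & Range of levels\\
\midrule
None & $u(1-u)\ge1/12$ & $[0.0918,\,0.9082]$\\
Locally bounded for one process & $u(1-u)\ge1/20$ & $[0.0528,\,0.9472]$\\
$C^1$ for both processes & $u(1-u)\ge1/36$ & $[0.0286,\,0.9714]$\\
$C^2$ for both processes & $u(1-u)\ge1/68$ & $[0.0149,\,0.9851]$\\
$C^\infty$ for both processes & none & $(0,1)$\\
\bottomrule
\end{tabular}
\end{table}

\noindent{\it Remark 1.} The failure in the tails comes from the unequal curvature of the loss on the two sides of zero, which is also the feature that yields expectiles as $\psi\to\infty$. Consider instead the score $\max\{-(1-\alpha)\psi,\min(z,\alpha\psi)\}$. Given $a<b$ in $\mathcal S$, take $\psi=b-a$ and $\alpha=\psi^{-1}\int_a^bF$. The normal equation is solved by $b-\alpha\psi$, and the score then has autocovariance $Q_\tau(a,b)$. For known $F$, this variant identifies every $P_\tau$ by \eqref{Q}, but it does not contain the expectile family.

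\subsection{Inversion and Stability}

Fix $u\in(0,1/2)$ and put $K=[\xi_u,\xi_{1-u}]$. Let $\Phi_u$ be the set of $\varphi\in C^3(\R)$ such that $\varphi'$ vanishes outside $K$ and $|\varphi'''|\le1$. We consider the recovery of
\[
\Gamma_\varphi(\tau):=\Cov\{\varphi(y_0),\varphi(y_\tau)\},\qquad\varphi\in\Phi_u .
\]
By polarization, these autocovariances determine $H_\tau$ on $K^2$.

Put $\psi_k=2^{-k}\psi$. Starting from a function $\theta_0$, define
\begin{equation}\label{rec}
\theta_{k+1}(m):=(A_k\theta_k)(m+\psi_{k+1})+(B_k\theta_k)(m-\psi_{k+1}),
\end{equation}
where $A_k=1-1/r(\cdot,\psi_k)$ and $B_k=1-r(\cdot,\psi_k)$. The products are taken to be zero off the support of $\theta_k$.

To measure stability, let $\Omega_u(\varepsilon)$ be the supremum of $|\Gamma_\varphi(\tau)-\tilde\Gamma_\varphi(\tau)|$ over all $\tau$, all $\varphi\in\Phi_u$, and all pairs of processes with marginal distribution $F$ such that $\sup_{\omega,\alpha,\psi}|g-\tilde g|\le\varepsilon$.

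\begin{theorem}\label{t3}
(a) Assume (C1)--(C2) and $u(1-u)>1/12$, so that $\lambda:=\max\{3,\kappa(u)\}<8$. For $\varphi\in\Phi_u$ and each $\psi$, start \eqref{rec} from $\theta_0(m)=\varphi''(m-\psi)\varphi''(m+\psi)$. Then
\begin{equation}\label{inv}
\Gamma_\varphi(\tau)=-2\int_0^{|K|/2}\!\!\int_K\Bigl\{\sum_{j=0}^{k-1}\theta_j(m)G_\tau(m,\psi_j)+4\psi_k^2\,\theta_k(m)H_\tau(m,m)\Bigr\}\,dm\,d\psi+R_k,
\end{equation}
where $|R_k|\le C(\lambda/8)^k$ and $C$ depends only on $F$ and $u$.

(b) If $F$ satisfies (C3), then
\[
\lim_{\varepsilon\downarrow0}\frac{\log\Omega_u(\varepsilon)}{\log\varepsilon}=
\begin{cases}
1, & u(1-u)\ge1/8,\\
3-\log_2\kappa(u), & 1/12<u(1-u)<1/8,\\
0, & u(1-u)\le1/12 .
\end{cases}
\]
\end{theorem}
\noindent{\it Proof.} See Appendix A.4.

\medskip
Once the location is fixed, the integral in \eqref{inv} is computed from the AHS alone, through \eqref{hoef}, \eqref{key}, and formula \eqref{marg} for $F$. Part (b) reveals a second transition, at the $14.64\%$ and $85.36\%$ levels. Strictly between them, the proof gives $\Omega_u(\varepsilon)\asymp\varepsilon$. Beyond them, the exponent falls continuously to zero. At $u=0.1$, for example, it is about $0.17$.

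\subsection{Comparison with Existing Spectra}

The next theorem shows that the earlier families, even taken together, identify the cospectrum on no open set of levels. Adding finitely many thresholds does not help.

\begin{theorem}\label{t4}
Let $F$ satisfy (C1), let $\Psi\subset(0,\infty)$ be finite, and let $O\subset(0,1)^2$ be open and nonempty. There is a stationary $1$-dependent process with marginal distribution $F$ whose lag-one density is $f(a)f(b)$ plus a $C^\infty$ function of compact support, and which has the following properties. Its cospectrum differs from that of an i.i.d.\ sequence at a point of $O$. The following spectra all coincide with those of the i.i.d.\ sequence with distribution $F$:
\begin{itemize}
\item the quantile spectrum at every level;
\item the Huber spectrum at every threshold;
\item the expectile spectrum at every level, if $F$ has finite variance;
\item the AHS at every $\alpha\in(0,1)$ and every $\psi\in\Psi$.
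\end{itemize}
\end{theorem}
\noindent{\it Proof.} See Appendix A.5.

\section{Applications}

\subsection{The Flat-Spectrum Hypothesis}

The Fisher-type test of Chen and Song (2025) takes flatness of the AHS as its null hypothesis. In its strongest form, flatness means that $g(\cdot,\alpha,\psi)$ is constant for every $(\alpha,\psi)$. The series then has the same AHS as the i.i.d.\ sequence with distribution $F$, whose pair densities are locally bounded.

By Theorem \ref{t1}(b), flatness implies $H_\tau(\xi_u,\xi_v)=0$ for all $\tau\ge1$ and $u,v\in J_4$. This needs no assumption on the pair densities of the observed series. If these densities are $C^\infty$, the argument for Theorem \ref{t1}(d) applies whenever $f$ is $C^\infty$, and flatness is then equivalent to $P_\tau=F\otimes F$ for all $\tau\ge1$. By Theorem \ref{t2}(b), the range $J_4$ is exact in general.

\subsection{Time Series Clustering}

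Let $\omega_\nu=2\pi\nu/n$ with $1\le\nu<n/2$, and let $\mathbf x_{t\nu}=[1,\cos(\omega_\nu t),\sin(\omega_\nu t)]^\top$. If $\hat{\boldsymbol\beta}$ minimizes $\sum_{t=1}^n\rho_{\alpha,\psi}(y_t-\mathbf x_{t\nu}^\top\boldsymbol\beta)$, then ${\rm AHP}_n(\omega_\nu,\alpha,\psi)=n(\hat\beta_2^2+\hat\beta_3^2)/4$. Define
\[
\hat a_n(\tau,\alpha,\psi):=\frac2n\sum_{1\le\nu<n/2}{\rm AHP}_n(\omega_\nu,\alpha,\psi)\cos(\tau\omega_\nu).
\]
Let $z_1,z_2,\ldots$ enumerate the triples $(\tau,\alpha,\psi)$ with $\tau\ge0$ and $\alpha,\psi$ rational. For two series with coefficients $\hat a_n^{(1)}$ and $\hat a_n^{(2)}$, put
\[
d_n:=\sum_{j\ge1}2^{-j}\min\bigl\{1,|\hat a_n^{(1)}(z_j)-\hat a_n^{(2)}(z_j)|\bigr\}.
\]

\begin{theorem}\label{t5}
Under (C1)--(C2), $\hat a_n(\tau,\alpha,\psi)\to\eta^2(\alpha,\psi)\gamma(\tau,\alpha,\psi)$ in probability. Hence $d_n$ converges in probability to a constant $d$, and $d=0$ if and only if the two series have the same AHS. If both have $C^\infty$ pair densities, then $d=0$ if and only if their symmetrized pair distributions agree up to location.
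\end{theorem}
\noindent{\it Proof.} See Appendix A.6.

\medskip
Consider finitely many series with $C^\infty$ pair densities, grouped by their symmetrized pair distributions up to location. Distances within groups tend to zero, and distances between groups have positive limits. Complete-linkage clustering, cut at the true number of groups, is therefore correct with probability tending to one. By Theorem \ref{t4}, this guarantee is lost if the distance uses only finitely many thresholds.

\section{Conclusion}

We have determined the information carried by the AHS. For smooth models, it is equivalent to the symmetrized pair distributions up to location, and so it subsumes the spectrum of every other loss function. For general models, it identifies the copula cospectrum exactly on the diagonal and on the square where both levels satisfy $u(1-u)\ge1/12$. The inversion is explicit, and its stability begins to deteriorate at $u(1-u)=1/8$.

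The negative results concern the AHS. They do not rule out procedures that combine raw regression coefficients across parameter values, as cross-periodograms do. Theorem \ref{t2} also uses both tails of $F$, and we leave open whether a marginal distribution with bounded support permits identification on a larger region.

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Bourgain, J. (1990). Double recurrence and almost sure convergence. {\it J. Reine Angew. Math.} 404, 140--161.
\item Breckling, J. and R. Chambers (1988). M-quantiles. {\it Biometrika} 75, 761--771.
\item Chen, T. (2024). Expectile periodograms. arXiv:2403.02060.
\item Chen, T. and X. Song (2025). Asymmetric Huber periodogram. arXiv:2510.25316.
\item Daubechies, I. and J. C. Lagarias (1991). Two-scale difference equations I. Existence and global regularity of solutions. {\it SIAM J. Math. Anal.} 22, 1388--1410.
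\item Dette, H., M. Hallin, T. Kley, and S. Volgushev (2015). Of copulas, quantiles, ranks and spectra: An $L_1$-approach to spectral analysis. {\it Bernoulli} 21, 781--831.
\item Dyn, N. and D. Levin (2002). Subdivision schemes in geometric modelling. {\it Acta Numerica} 11, 73--144.
\item Fissler, T. and M.-O. Pohle (2023). Generalised covariances and correlations. arXiv:2307.03594.
\item Goto, Y., T. Kley, R. Van Hecke, S. Volgushev, H. Dette, and M. Hallin (2022). The integrated copula spectrum. {\it Ann. Statist.} 50, 3563--3591.
\item Hagemann, A. (2011). Robust spectral analysis. arXiv:1111.1965.
\item Hong, Y. (1999). Hypothesis testing in time series via the empirical characteristic function: A generalized spectral density approach. {\it J. Amer. Statist. Assoc.} 94, 1201--1220.
\item Jones, M. C. (1994). Expectiles and M-quantiles are quantiles. {\it Statist. Probab. Lett.} 20, 149--153.
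\item Kley, T., S. Volgushev, H. Dette, and M. Hallin (2016). Quantile spectral processes: Asymptotic analysis and inference. {\it Bernoulli} 22, 1770--1807.
\item Lehmann, E. L. (1966). Some concepts of dependence. {\it Ann. Math. Statist.} 37, 1137--1153.
\item Li, T.-H. (2008). Laplace periodogram for time series analysis. {\it J. Amer. Statist. Assoc.} 103, 757--768.
\item Li, T.-H. (2012). Quantile periodograms. {\it J. Amer. Statist. Assoc.} 107, 765--776.
\item Wen, Q., K. He, L. Sun, Y. Zhang, M. Ke, and H. Xu (2021). RobustPeriod: Robust time-frequency mining for multiple periodicity detection. In {\it Proc. ACM SIGMOD}, 2328--2337.
\end{list}}

\section*{Appendix A}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\subsection*{A.1 Lemmas and Proofs}

Throughout, $\|\cdot\|$ is the supremum norm and $C$ may change from line to line. For a compact interval $K\subset\mathcal S$, let $K_\psi=\{m:[m-\psi,m+\psi]\subset K\}$.

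The two coefficients in \eqref{rec} have opposite signs, and the sharp constant depends on the cancellation between them. The first lemma captures it by following $\theta_k$ together with its derivative, in the spirit of the difference schemes used for subdivision (Dyn and Levin, 2002).

\begin{lemma}\label{l1}
Assume (C1). Let $\lambda\ge3$ satisfy $\kappa(F(x))\le\lambda$ on $K$, and let $\theta_0\in C^1(\R)$ vanish outside $K_\psi$. Then $\theta_k$ vanishes outside $K_{\psi_k}$, and
\begin{equation}\label{growth}
\|\theta_k\|\le C\lambda^k(\|\theta_0\|+\|\theta_0'\|),
\end{equation}
where $C$ depends only on $F$, $K$, and $\lambda$. Moreover, every continuous $Q$ satisfies
\begin{equation}\label{dual}
\int\theta_0(m)Q[m,\psi]\,dm=\sum_{j=0}^{k-1}\int\theta_j(m)\,\T Q(m,\psi_j)\,dm+\int\theta_k(m)Q[m,\psi_k]\,dm .
\end{equation}
\end{lemma}

\begin{proof}
The halves of a subinterval of $K$ lie in $K$, which gives the support property. By \eqref{T},
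\[
Q[m,\psi_k]=\T Q(m,\psi_k)+A_k(m)Q[m-\psi_{k+1},\psi_{k+1}]+B_k(m)Q[m+\psi_{k+1},\psi_{k+1}].
\]
Multiplying by $\theta_k$, integrating, and shifting the variable proves \eqref{dual} by induction.

After division by $\psi$, the numerator and denominator in \eqref{r} are bounded away from zero on $K_\psi$. Their $m$-derivatives are bounded there by $\max_Kf$. Thus $A_k$, $B_k$, and their derivatives are bounded on $K_{\psi_k}$, uniformly in $k$ and $\psi$.

Put $R=F/(1-F)$, $A=1-1/R$, and $B=1-R$. By \eqref{sand} and the Lipschitz continuity of $R$ on $K$,
\[
|A_k(m+\psi_{k+1})-A(m)|\le C\psi_k,\qquad |B_k(m-\psi_{k+1})-B(m)|\le C\psi_k,
\]
whenever the respective shifted argument lies in $K_{\psi_k}$. On $K$ we also have
\[
|A+B|=\kappa(F)\le\lambda,\qquad |A|+|B|=|R-1/R|\le\lambda+2 .
\]
Let $X_k=\|\theta_k\|$ and $Y_k=\psi_k\|\theta_k'\|$. Note that $|\theta_k(m+\psi_{k+1})-\theta_k(m-\psi_{k+1})|\le Y_k$. Therefore, \eqref{rec} and its derivative give
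\begin{align*}
X_{k+1}&\le(\lambda+C\psi_k)X_k+(\lambda+2)Y_k,\\
Y_{k+1}&\le\tfrac12(\lambda+2+C\psi_k)Y_k+C\psi_kX_k .
\end{align*}
Since $\lambda\ge3$, we have $(\lambda+2)/2\le\lambda-1/2$. Hence $E_k=X_k+2(\lambda+2)Y_k$ satisfies $E_{k+1}\le(\lambda+C\psi_k)E_k$. We may assume $\psi\le|K|/2$, so that $\sum_k\psi_k\le|K|$. This proves \eqref{growth}.
\end{proof}

The next two lemmas construct solutions of $\T Q=0$. Since $V(x')\ge\frac12\min_{|z-x'|\le1}f(z)$, condition (C3) implies
\begin{equation}\label{tail}
V(x)^{N_0}\le C_L\min\{f(x'),V(x')\}\qquad\text{for }|x-x'|\le L .
\end{equation}
For $p>0$, call $Q\in C^\infty(\{a<b\})$ \emph{$p$-admissible} if it vanishes when $b-a$ exceeds some constant and if, for all integers $d,N\ge0$, each partial derivative of order $d$ satisfies
\begin{equation}\label{adm}
|\partial^dQ(a,b)|\le C_{d,N}\,(b-a)^{p-d}\,V(a)^N .
\end{equation}
Because $N$ is arbitrary, \eqref{tail} allows $V(a)$ to be replaced by the value of $V$ at any point within a bounded distance of $a$.

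\begin{lemma}\label{l2}
Assume (C3), and let $p>0$.

(i) Suppose that $F(x_+)>1/2$, $\kappa(F(x_+))>2^p$, and $e\in C_c^\infty(\{x_+<a<b\})$. There is a $p$-admissible $Q$, vanishing for $a\le x_+$, such that $\T Q(I)=\{r(I)-1\}e(I_+)$ for every $I$.

(ii) Suppose that $F(x_-)<1/2$, $\kappa(F(x_-))>2^p$, and $e\in C_c^\infty(\{a<b<x_-\})$. There is a $p$-admissible $Q$, vanishing for $b\ge x_-$, such that $\T Q(I)=\{r(I)^{-1}-1\}e(I_-)$ for every $I$.
\end{lemma}

\begin{proof}
Reflection of the line exchanges $I_-$ with $I_+$ and $r$ with $1/r$, so it suffices to prove (i). Write $q(x,h)=Q(x,x+h)$, and regard $e$ as a function of $(x,h)$ in the same way. Choose $0<l<L$ such that $l\le h\le L$ on the support of $e$. For $q$ vanishing on $\{x\le x_+\}$, define
\[
\mathcal Lq(x,h)=c_0(x,h)\,q(x-h,h)+c_1(x,h)\,q(x-h,2h),\qquad c_0=\frac1r,\quad c_1=-\frac1{r-1},
\]
when $x-h>x_+$, and put $\mathcal Lq(x,h)=0$ otherwise. Here $r=r(x,h)$ is given by \eqref{r}. In both cases, \eqref{T} becomes $\T Q(x,h)=(r-1)(q-\mathcal Lq)(x,h)$. It is therefore enough to show that $q=\sum_{k\ge0}\mathcal L^ke$ is well defined and $p$-admissible.

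We first bound the coefficients. We have $r=r_1/r_2$, where, for $x-h>x_+$,
\[
r_1=\int_0^1F(x-hz)\,dz\ge F(x_+),\qquad r_2=\int_0^1\{1-F(x+hz)\}\,dz\le1-F(x)\le1-F(x_+).
\]
On this set, $c_0=r_2/r_1$ and $c_1=-r_2/(r_1-r_2)$ have bounded derivatives of every order, and
\begin{equation}\label{small}
|c_0(x,h)|+|c_1(x,h)|\le CV(x).
\end{equation}
With $r_0=F(x_+)/\{1-F(x_+)\}$, we also have $|c_0|\le\bar c_0:=1/r_0$ and $|c_1|\le\bar c_1:=1/(r_0-1)$. The hypothesis $2^p<\kappa(F(x_+))=(r_0-1)^2/r_0$ is equivalent to
\[
\sigma:=\bar c_0+2^p\bar c_1<1 .
\]

For a word $(w_0,\ldots,w_{k-1})\in\{0,1\}^k$, put $(x_0,h_0)=(x,h)$ and $(x_{i+1},h_{i+1})=(x_i-h_i,2^{w_i}h_i)$. Then
\begin{equation}\label{words}
\mathcal L^ke(x,h)=\sum_{w\in\{0,1\}^k}e(x_k,h_k)\prod_{i=0}^{k-1}c_{w_i}(x_i,h_i).
\end{equation}
On the support of a term, $x_k>x_+$ and $l\le h_k\le L$. Consequently,
\[
h\le h_i\le L,\qquad x-iL\le x_i\le x-ih,\qquad x_i>x_+\qquad(0\le i\le k),
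\]
and the coefficient bounds apply to every factor. Moreover, $kh<x-x_+$, so the series for $q$ is locally finite. Thus $q$ is smooth, solves $q-\mathcal Lq=e$, and vanishes if $x\le x_+$ or $h>L$.

Each map $(x,h)\mapsto(x_i,h_i)$ is linear. On the support of the term, its coefficients are at most $(k+1)L/h$ in absolute value. By the Leibniz rule, a derivative of order $d$ of one term in \eqref{words} is a sum of at most $(k+1)^d$ products, each with at most $d$ differentiated factors. It is therefore bounded by
\[
C(k+1)^{2d}h^{-d}\prod_{i<k}\bar c_{w_i}\le C(k+1)^{2d}h^{p-d}\prod_{i<k}2^{pw_i}\bar c_{w_i},
\]
where we used $h\prod_{i<k}2^{w_i}=h_k\ge l$. The constant does not depend on $k$ or on the word. Summing over words gives
\begin{equation}\label{geo}
|\partial^d\mathcal L^ke(x,h)|\le C(k+1)^{2d}\sigma^kh^{p-d}.
\end{equation}

It remains to insert the factor $V(x)^N$ in \eqref{geo}. This is immediate on bounded ranges of $x$. Put $M=d+NN_0$, and let $x$ be so large that $x-ML$ lies to the right of the support of $e$. Every nonzero term then has $k\ge M$. In each Leibniz product, at least $NN_0$ of the first $M$ coefficients are not differentiated. By \eqref{small} and \eqref{tail}, each of these is at most $C\bar c_{w_i}V(x)^{1/N_0}$ in absolute value. Hence \eqref{geo} holds with the additional factor $V(x)^N$. Summing over $k$ proves \eqref{adm}.
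\end{proof}

\begin{lemma}\label{l3}
Assume (C3). Let $a_0<b_0$ and $p>0$ satisfy $F(b_0)>1/2$ and $\kappa(F(b_0))>2^p$. There is a $p$-admissible $Q$ such that $\T Q=0$ on $\R\times(0,\infty)$ and $\partial_a\partial_bQ(a_0,b_0)\ne0$.
\end{lemma}

\begin{proof}
We first build a function whose error under $\T$ lies in the two tails, and then remove the error by Lemma \ref{l2}.

Choose $x_+\in(a_0,b_0)$ and $x_-<a_0$ satisfying the hypotheses of that lemma. Put $I_j=(b_0-2^j(b_0-a_0),b_0)$, so that $I_j$ is the right half of $I_{j+1}$. Take $n\ge1$ so large that the left endpoint of $I_{-n}$ exceeds $x_+$ and that of $I_n$ is below $x_-$. Let $e_{-n}$ be smooth and supported in a small neighborhood of the point $I_{-n}$ of the half-plane $\{a<b\}$. Define
\[
e_{j+1}(I)=\{1-r(I)\}e_j(I_+)\quad(-n\le j<n),\qquad Q^0=\sum_{j=-n}^ne_j .
\]
Then $e_j$ is supported near $I_j$. If the neighborhood is small enough, then $a>x_+$ on the support of $e_{-n}$, $a<x_-$ on the support of $e_n$, and $b>x_+$ on all the supports. Also, $Q^0=e_0$ near $I_0$. Telescoping in \eqref{T} gives
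\[
\T Q^0(I)=e_{-n}(I)+\{r(I)^{-1}-1\}Q^0(I_-)+\{r(I)-1\}e_n(I_+).
\]
Each half determines $I$, so we may define
\[
e^R(I_+)=\frac{e_{-n}(I)}{r(I)-1}-\frac{Q^0(I_-)}{r(I)},\qquad e^L(I_-)=-r(I)\,e_n(I_+).
\]
The first quotient, taken to be zero off the support of $e_{-n}$, is smooth because $r>1$ on that support by \eqref{sand}. The support properties give $e^R\in C_c^\infty(\{x_+<a<b\})$ and $e^L\in C_c^\infty(\{a<b<x_-\})$. By construction,
\[
\T Q^0(I)=\{r(I)-1\}e^R(I_+)+\{r(I)^{-1}-1\}e^L(I_-).
\]
Let $Q^R$ and $Q^L$ be the corresponding solutions from Lemma \ref{l2}. Then $Q=Q^0-Q^R-Q^L$ is $p$-admissible and $\T Q=0$. Both corrections vanish near $I_0$, since $a_0<x_+$ and $b_0>x_-$.

Near $I_0$, we therefore have $Q=\Pi\,e$. Here $e$ is $e_{-n}$ composed with an invertible linear map, so it can be prescribed freely near $I_0$, and
\[
\Pi(a,b)=\prod_{j=-n+1}^{0}\{1-r(I^{(j)})\},\qquad I^{(j)}=(b-2^j(b-a),b).
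\]
For an interval $I=(a,b)$ with midpoint $m$, \eqref{r} gives
\begin{equation}\label{D}
r(I)-1=\frac{D(a,b)}{\int_m^b(1-F)},\qquad D(a,b):=\int_a^b\{F(x)-\tfrac12\}\,dx .
\end{equation}
The function $D(\cdot,b_0)$ is strictly concave and vanishes at $b_0$. It thus has at most one other zero, and that zero is simple. Hence at most one factor of $\Pi$ vanishes at $I_0$, and either $\Pi(I_0)\ne0$ or $\partial_a\Pi(I_0)\ne0$. In the first case take $e=(a-a_0)(b-b_0)$ near $I_0$, and in the second take $e=b-b_0$. In both cases, $\partial_a\partial_bQ(I_0)\ne0$.
\end{proof}

The last lemma turns such functions into time series.

\begin{lemma}\label{l4}
Assume (C1). Let $Q\in C^3(\R^2)$ be symmetric, smooth off the diagonal, and zero on the diagonal and for large $|a-b|$. Put $H=-\frac12\partial_a\partial_bQ$ and, off the diagonal, $\zeta=\partial_a\partial_bH$. Suppose that $\int|\zeta(a,b)|\,db\le f(a)$ for all $a$. Then there are two stationary $1$-dependent processes with marginal distribution $F$ and symmetric pair densities such that $H_1-\tilde H_1=H/4$ and
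\begin{equation}\label{diff}
g-\tilde g=\tfrac12\eta^2\alpha(1-\alpha)\,\T Q(m,\psi)\cos\omega,\qquad
\cs-\tilde\cs=\tfrac12H(\xi_u,\xi_v)\cos\omega .
\end{equation}
If $|\zeta(a,b)|\le f(a)f(b)$, then $\{\tilde y_t\}$ can be taken i.i.d., with $\{y_t\}$ having lag-one density $f(a)f(b)+\zeta(a,b)/4$.
\end{lemma}

\begin{proof}
For fixed $a$, the function $\partial_aH(a,\cdot)$ is continuous and compactly supported, and it has the integrable derivative $\zeta(a,\cdot)$ away from one point. Hence
\[
\int\zeta(a,b)\,db=0,\qquad \int_{-\infty}^a\int_{-\infty}^b\zeta=H(a,b).
\]
Let $\zeta^\pm$ be the positive and negative parts of $\zeta$, and put $f_0(a)=f(a)-\frac12\int|\zeta(a,b)|\,db\ge f(a)/2$. The functions
\[
\zeta^\pm(a,b)+f_0(a)f_0(b)\Big/\!\int f_0
\]
are symmetric probability densities with marginals $f$, and their difference is $\zeta$. If $|\zeta|\le f\otimes f$, use $f\otimes f+\zeta$ and $f\otimes f$ instead.

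Given one of these densities, let $(Z_t,Z_t')$ be i.i.d.\ pairs drawn from it. Let $\{\epsilon_t\}$ be independent fair coin tosses, independent of the pairs. Set $y_t=Z_{t-1}'$ if $(\epsilon_{t-1},\epsilon_t)=(1,0)$, and $y_t=Z_t$ otherwise. This process is stationary and $1$-dependent, with marginal distribution $F$.

On the event $(\epsilon_0,\epsilon_1)=(1,0)$, we have $(y_0,y_1)=(Z_0,Z_0')$. Off this event, $y_0$ and $y_1$ come from different pairs. The lag-one density is thus one quarter of the given density plus $\frac34f\otimes f$. No variable is used twice, so the density $f\otimes f$ produces an i.i.d.\ process.

Finally, $\int_a^b\int_a^bH=Q(a,b)$, because $Q$ is symmetric and vanishes on the diagonal. Only the lags $\pm1$ contribute to the differences of the spectra, and \eqref{diff} follows from \eqref{ahs} and \eqref{key}.
\end{proof}

\subsection*{A.2 Proof of Theorem 1}

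We first identify the marginal distribution. Fix $\alpha$ and let $\psi\downarrow0$. By \eqref{sand}, $|\mu(\alpha,\psi)-\xi_\alpha|\le\psi$. Hence $\psi^{-1}\eta^{-1}\to f(\xi_\alpha)$ and, by dominated convergence, $\psi^{-2}\gamma(0,\alpha,\psi)\to\alpha(1-\alpha)$. We obtain the total mass of the quantile spectrum of Li (2012):
\begin{equation}\label{marg}
\lim_{\psi\downarrow0}\frac1\pi\int_0^\pi g(\omega,\alpha,\psi)\,d\omega=\frac{\alpha(1-\alpha)}{f(\xi_\alpha)^2}=\alpha(1-\alpha)\Bigl(\frac{d\xi_\alpha}{d\alpha}\Bigr)^2 .
\end{equation}
Thus the two quantile functions differ by a constant. After a shift, $F=\tilde F$, and the processes share $\mu$, $\eta$, and $r$.

Fix $\tau\ge1$, and put $H=H_\tau-\tilde H_\tau$ and $Q=Q_\tau-\tilde Q_\tau$. Comparing Fourier coefficients in \eqref{ahs} gives $\gamma=\tilde\gamma$. By \eqref{key} and \eqref{hoef},
\begin{equation}\label{null}
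\T Q=0\ \text{ on }\mathcal S\times(0,\infty),\qquad H(m,m)=0\ \text{ on }\mathcal S .
\end{equation}
The second equality settles the case $u=v$.

The remaining cases reduce to a bound on $Q$ near the diagonal. Suppose that, for some $p\ge3$ and every compact interval $K\subset\mathcal S$,
\begin{equation}\label{order}
\sup_{m\in K_\psi}|Q[m,\psi]|=O(\psi^p)\qquad(\psi\downarrow0).
\end{equation}
Take $K$ with $F(K)$ in the interior of $J_p$. Then $\lambda=\max\{3,\max_K\kappa(F)\}<2^p$. For every $\psi$ and every $\theta_0$ as in Lemma \ref{l1},
\[
\Bigl|\int\theta_0(m)Q[m,\psi]\,dm\Bigr|=\Bigl|\int\theta_k(m)Q[m,\psi_k]\,dm\Bigr|\le C\lambda^k2^{-pk}\longrightarrow0 .
\]
Hence $Q=0$ on $K^2$. By \eqref{Q} and continuity, $H(\xi_u,\xi_v)=0$ for all $u,v\in J_p$. It remains to verify \eqref{order} with the appropriate $p$.

\medskip\noindent{\it Part (a).} By \eqref{lip} and \eqref{null}, $|H(a,b)|\le C|b-a|$ on $K^2$. This gives \eqref{order} with $p=3$.

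\medskip\noindent{\it Part (b).} Let $\Delta=P_\tau-\tilde P_\tau$. By \eqref{null}, $\Delta\{(x,x']^2\}=-2H(x,x')$ for $x<x'$. Fubini's theorem gives
\begin{equation}\label{rep}
Q(a,b)=-\iint_{[a,b]^2}\{\min(z,z')-a\}\{b-\max(z,z')\}\,\Delta(dz,dz').
\end{equation}
We may assume that $\{\tilde y_t\}$ has locally bounded pair densities and that $K\supset[\xi_{0.1},\xi_{0.9}]$. Since $P_\tau\ge0$, \eqref{rep} yields the one-sided bound $Q(a,b)\le C_0(b-a)^4$ on $K^2$.

For the other side, let $Q^-=\max(-Q,0)$, and rewrite $\T Q(x,h)=0$ as
\[
Q(x,x+h)=\frac{Q(x-h,x)}{r(x,h)}-\frac{Q(x-h,x+h)}{r(x,h)-1}.
\]
If $x-h\ge\xi_{2/3}$ and $x+h\in K$, then $r(x,h)\ge2$ by \eqref{sand}. Therefore,
\[
Q^-(x,x+h)\le\tfrac12Q^-(x-h,x)+16C_0h^4 .
\]
By part (a), $Q$ vanishes on subintervals of $[\xi_{0.1},\xi_{0.9}]$. For small $h$, it thus vanishes on $(x,x+h)$ when $\xi_{2/3}\le x<\xi_{2/3}+h$. Induction in steps of length $h$ gives $Q^-(x,x+h)\le32C_0h^4$ for all such intervals in $K$ with $x\ge\xi_{2/3}$. Reflection gives the same bound to the left of $\xi_{1/3}$. All other short intervals lie in $[\xi_{0.1},\xi_{0.9}]$. This proves \eqref{order} with $p=4$.

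\medskip\noindent{\it Parts (c) and (d).} If $\Delta$ has a $C^s$ density $\zeta$, then \eqref{rep} becomes
\[
Q[m,\psi]=-\psi^4\iint_{[-1,1]^2}\{1+\min(z,z')\}\{1-\max(z,z')\}\,\zeta(m+\psi z,m+\psi z')\,dz\,dz'.
\]
Taylor's theorem gives $Q[m,\psi]=\sum_{j=0}^sd_j(m)\psi^{4+j}+o(\psi^{4+s})$, locally uniformly in $m$, with continuous coefficients $d_j$. Suppose that $d_i\equiv0$ for all $i<j$. Dividing $\T Q(m,\psi)=0$ by $\psi^{4+j}$ and letting $\psi\downarrow0$ gives
\[
d_j(m)\bigl\{1+2^{-4-j}\kappa(F(m))\bigr\}=0 .
\]
Since $\kappa\ge0$, we have $d_j\equiv0$. By induction, \eqref{order} holds with $p=s+4$, which proves (c). Part (d) follows because the intervals $J_{s+4}$ increase to $(0,1)$. \qed

\subsection*{A.3 Proof of Theorem 2}

Let $p_0=3$ in part (a) and $p_0=s+4$ in part (b). We may assume $u<v$. Then $v$ lies to the right of $J_{p_0}$ or $u$ lies to its left. Replacing $y_t$ by $-y_t$ if necessary, assume the former.

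Choose $p>p_0$ with $2^p<\kappa(v)$, and apply Lemma \ref{l3} at $(a_0,b_0)=(\xi_u,\xi_v)$. Extend $Q$ symmetrically to $\R^2$, with value zero on the diagonal. By \eqref{adm}, all its derivatives of order at most $p_0$ tend to zero at the diagonal, so $Q\in C^{p_0}(\R^2)$. By \eqref{adm} and \eqref{tail}, for some $L$,
\[
|\zeta(a,b)|\le C\,|a-b|^{p-4}f(a)f(b)\,\mathbf 1(|a-b|\le L).
\]
Since $p>3$ and $f$ is bounded, $\int|\zeta(a,b)|\,db\le Cf(a)$. In part (b), we also have $|\zeta|\le Cf\otimes f$ and $\zeta\in C^s(\R^2)$.

After multiplying $Q$ by a small positive constant, Lemma \ref{l4} applies. Since $\T Q=0$ and $H(\xi_u,\xi_v)\ne0$, \eqref{diff} gives \eqref{fail}. \qed

\subsection*{A.4 Proof of Theorem 3}

\noindent{\it Part (a).} By Hoeffding's identity, \eqref{Q}, and integration by parts,
\begin{align*}
\Gamma_\varphi(\tau)&=\iint\varphi'(a)\varphi'(b)H_\tau(a,b)\,da\,db=-\frac12\iint\varphi''(a)\varphi''(b)Q_\tau(a,b)\,da\,db\\
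&=-2\int_0^{|K|/2}\!\!\int\theta_0(m)Q_\tau[m,\psi]\,dm\,d\psi .
\end{align*}
The function $\theta_0$ vanishes outside $K_\psi$, and $\|\theta_0\|+\|\theta_0'\|\le C$. Apply \eqref{dual} and \eqref{key}. By \eqref{lip},
\[
|Q_\tau[m,\psi_k]-4\psi_k^2H_\tau(m,m)|\le C\psi_k^3\qquad(m\in K_{\psi_k}).
\]
Together with \eqref{growth}, this proves \eqref{inv} and the bound on $R_k$.

\medskip\noindent{\it Part (b), upper bounds.} The functions in $\Phi_u$ have uniformly bounded oscillation, so $\Omega_u\le C$. This suffices when $\kappa(u)\ge8$.

Let $\kappa(u)<8$ and $\sup|g-\tilde g|\le\varepsilon$. Then $|\gamma-\tilde\gamma|\le\varepsilon\eta^{-2}$. For $m\in K_\psi$, we have $\eta^{-1}\le C\psi$ and, by \eqref{sand}, $\alpha\in[u,1-u]$. Hence
\[
|G_\tau-\tilde G_\tau|(m,\psi)\le C\varepsilon\psi^2,\qquad |H_\tau-\tilde H_\tau|(m,m)\le C\varepsilon .
\]
Subtracting the two versions of \eqref{inv} gives
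\[
\Omega_u(\varepsilon)\le C\varepsilon\sum_{j=0}^k(\lambda/4)^j+C(\lambda/8)^k .
\]
Choose $k$ with $2^{-k}\asymp\varepsilon$. The bound becomes $C\varepsilon$ if $\kappa(u)<4$, $C\varepsilon\log(1/\varepsilon)$ if $\kappa(u)=4$, and $C\varepsilon^{3-\log_2\kappa(u)}$ if $4<\kappa(u)<8$.

\medskip\noindent{\it Part (b), lower bounds.} If $H$ is continuous, symmetric, and not identically zero on $K^2$, polarization gives a $\varphi\in\Phi_u$ with
\begin{equation}\label{pol}
\iint\varphi'(a)\varphi'(b)H(a,b)\,da\,db\ne0 .
\end{equation}
First take a nonzero symmetric $Q\in C_c^\infty$, supported off the diagonal in the interior of $K^2$. Then $\T Q$ has compact support in $\R\times(0,\infty)$. Applying Lemma \ref{l4} to a small multiple of $\varepsilon Q$ and using \eqref{pol} gives $\Omega_u(\varepsilon)\ge\varepsilon/C$ for small $\varepsilon$. This completes the case $\kappa(u)\le4$.

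Now let $\kappa(u)>4$, and fix $p\in(2,3)$ with $2^p<\kappa(u)$. Take $Q$ from Lemma \ref{l3}, with $a_0<b_0$ in the interior of $K$ and $b_0$ close to $\xi_{1-u}$, and extend it symmetrically. Let $\chi$ be smooth, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. For $\delta\in(0,1)$, put
\[
Q^\delta(a,b)=c\,\delta^{3-p}\chi(|a-b|/\delta)\,Q(a,b),
\]
and let $H^\delta$ and $\zeta^\delta$ be the associated functions of Lemma \ref{l4}. By \eqref{adm} and \eqref{tail},
\[
\int|\zeta^\delta(a,b)|\,db\le Cc\,\delta^{3-p}f(a)\int_\delta^\infty h^{p-4}\,dh\le Cc\,f(a).
\]
Thus Lemma \ref{l4} applies for a small $c>0$ that does not depend on $\delta$.

For $\psi\ge2\delta$, the cutoff equals one on $I$, $I_-$, and $I_+$, so $\T Q^\delta(m,\psi)=0$. For $\psi<2\delta$, note that the coefficients of $\alpha(1-\alpha)\T$ are bounded by one. Hence \eqref{adm} and \eqref{tail} give
\[
\alpha(1-\alpha)|\T Q^\delta(m,\psi)|\le C\delta^{3-p}\psi^pV(m)^{2N_0},\qquad
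\eta^{-1}\ge\psi\min_{|x-m|\le\psi}f(x)\ge\psi V(m)^{N_0}/C .
\]
Since $p>2$, \eqref{diff} yields $\sup|g-\tilde g|\le C\delta$.

On the other hand, \eqref{adm} and $p>2$ show that $H=-\frac12\partial_a\partial_bQ$ extends continuously to the diagonal and that $H^\delta/(c\delta^{3-p})\to H$ uniformly as $\delta\downarrow0$. Since $H(a_0,b_0)\ne0$, \eqref{pol} gives $\Omega_u(C\delta)\ge\delta^{3-p}/C$ for small $\delta$. Letting $p$ increase to $\min\{3,\log_2\kappa(u)\}$ gives the exponent in the upper bounds. \qed

\subsection*{A.5 Proof of Theorem 4}

By symmetry of the cospectrum, assume that $O$ meets $\{u<v\}$. The function $D(\cdot,b)$ in \eqref{D} is strictly concave on $\mathcal S$. We can therefore choose $a_0<b_0$ with
\[
(F(a_0),F(b_0))\in O,\qquad D(a_0,b_0)\ne0,\qquad b_0-a_0\notin\Psi\cup2\Psi .
\]
Let $Q$ be smooth and symmetric, with $\partial_a\partial_bQ(a_0,b_0)\ne0$. Choose its support in $\{a<b\}$ to be a compact neighborhood of $(a_0,b_0)$ on which all three conditions persist. After scaling, $|\zeta|\le f\otimes f$. Lemma \ref{l4} gives a process whose cospectrum differs from the i.i.d.\ one at $(F(a_0),F(b_0))$.

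The quantile spectra agree because $H(m,m)=0$. If $\alpha=1/2$, then $r(I)=1$ and $D(I)=0$, so $\T Q(I)=Q(I)=0$. If $\psi\in\Psi$, then $Q$ vanishes at $I$, $I_-$, and $I_+$. Finally, the calculation leading to \eqref{key}, with $\psi=\infty$, expresses the lag-one covariance of an expectile score as a linear combination of $Q(-\infty,m)$, $Q(m,\infty)$, and $Q(-\infty,\infty)$. These all vanish because $Q$ has compact support. \qed

\subsection*{A.6 Proof of Theorem 5}

Condition (C2) implies ergodicity. If $\varphi$ is bounded and $\mathrm E\varphi(y_0)=0$, then
\begin{equation}\label{ww}
\sup_\omega\Bigl|n^{-1}\sum_{t=1}^n\varphi(y_t)e^{i\omega t}\Bigr|\longrightarrow0\quad\text{almost surely.}
\end{equation}
This is a case of the uniform Wiener--Wintner theorem (Bourgain, 1990). Indeed, van der Corput's inequality and the ergodic theorem bound the limit superior of the squared left side by $2M^{-1}\sum_{\tau=0}^{M-1}|\Cov\{\varphi(y_0),\varphi(y_\tau)\}|$ for every $M$. This bound tends to zero by (C2).

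We now linearize the regression uniformly over frequencies, as Dette et al.\ (2015) did for quantile regression. Fix $(\alpha,\psi)$, and put $U_t=y_t-\mu$ and $\mathbf s_\nu=n^{-1}\sum_t\dot\rho_{\alpha,\psi}(U_t)\mathbf x_{t\nu}$. At $\boldsymbol\beta=(\mu,0,0)^\top+\mathbf b$, the gradient of the averaged loss is $-\mathbf s_\nu+\boldsymbol\Lambda_\nu(\mathbf b)\mathbf b$, where
\[
\boldsymbol\Lambda_\nu(\mathbf b)=n^{-1}\sum_{t=1}^n\int_0^1\ddot\rho_{\alpha,\psi}(U_t-z\,\mathbf x_{t\nu}^\top\mathbf b)\,dz\;\mathbf x_{t\nu}\mathbf x_{t\nu}^\top .
\]
The step function $\ddot\rho_{\alpha,\psi}$ takes values in $[0,1]$ and jumps only at $0$ and $\pm\psi$. Let $\boldsymbol\Lambda=\eta^{-1}\operatorname{diag}(1,\frac12,\frac12)$. By Fourier orthogonality, \eqref{ww}, and the ergodic theorem, almost surely $\max_\nu|\mathbf s_\nu|\to0$ and, in operator norm,
\[
\limsup_{n\to\infty}\ \max_\nu\sup_{|\mathbf b|\le\delta}|\boldsymbol\Lambda_\nu(\mathbf b)-\boldsymbol\Lambda|\le2\Pr\bigl[\operatorname{dist}(U_0,\{0,\pm\psi\})\le2\delta\bigr].
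\]
The right side tends to zero with $\delta$. For each small $\delta$, the radial derivative of the loss is thus eventually positive on $|\mathbf b|=\delta$ for every $\nu$. By convexity, all minimizers $\hat{\mathbf b}_\nu$ lie inside this sphere. It follows that $\hat{\mathbf b}_\nu=\boldsymbol\Lambda^{-1}\mathbf s_\nu+o(1)|\mathbf s_\nu|$ uniformly in $\nu$.

Let $\mathcal I_n(\omega)=n^{-1}|\sum_t\dot\rho_{\alpha,\psi}(U_t)e^{-i\omega t}|^2$. Since $n|\mathbf s_\nu|^2=\mathcal I_n(\omega_\nu)+\mathcal I_n(0)$, we obtain, uniformly in $\nu$,
\[
{\rm AHP}_n(\omega_\nu,\alpha,\psi)=\eta^2\mathcal I_n(\omega_\nu)+o(1)\{\mathcal I_n(\omega_\nu)+\mathcal I_n(0)\}.
\]
By (C2), $\mathcal I_n(0)$ and $\mathcal I_n(\pi)$ are $O_P(1)$. By Parseval's identity, $n^{-1}\sum_{\nu=0}^{n-1}\mathcal I_n(\omega_\nu)\le\psi^2$. Therefore,
\[
\hat a_n(\tau,\alpha,\psi)=\eta^2\,n^{-1}\sum_{\nu=0}^{n-1}\mathcal I_n(\omega_\nu)\cos(\tau\omega_\nu)+o_P(1).
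\]
The average on the right is the circular sample autocovariance of the scores, which converges to $\gamma(\tau,\alpha,\psi)$ by the ergodic theorem.

The convergence of $d_n$ follows because its weights are summable. Since $\eta^2\gamma$ is continuous in $(\alpha,\psi)$, the limit vanishes if and only if the two spectra agree everywhere. Theorem \ref{t1}(d) gives the last assertion. \qed

\end{document}
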